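\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[inline]{enumitem}
\usepackage{float}
\usepackage[square,numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\floatstyle{ruled}
\newfloat{model}{htbp}{lom}
\floatname{model}{Model}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\safe}{\textit{safe}}
\newcommand{\ctrl}{\textit{ctrl}}

\title{Exact Conditions for Passive Safety and Liveness of\\ Ground Robots with a Blind Spot in the Open Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a ground robot that does not see all around itself avoid every collision while it moves, and still get anywhere?
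The verified controllers of Mitsch, Ghorbal, Vogelbacher, and Platzer handle a limited field of vision by excusing collisions with obstacles that come from the blind spot.
This article determines when that concession is needed.
We consider a disc robot of radius $\rho\geq0$ in the open plane that turns at rate at most $\Omega$, also on the spot.
Its noise-free sensor has range $R$ and misses a wedge of angle $0<W<2\pi$.
Obstacles are points of speed at most $V$ that cannot enter the stopped robot and are otherwise arbitrary.
We ask for a controller, with any memory and any positive cycle time, that is passively safe against all obstacles, seen or unseen, and reaches its goal whenever the obstacles eventually leave.

Let $G(r)=\sqrt{x^2-1}-\arccos(1/x)$ for $x=\Omega r/V\geq1$, and $G(r)=0$ otherwise.
We prove:
\begin{enumerate*}[label=\emph{(\roman*)}]
\item If the sensor cannot tell obstacles apart, such a controller exists if and only if $\Omega\rho>V$ and $G(R)-G(\rho)>W$.
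\item If $\Omega\rho\leq V$ but the sensor identifies obstacles and suffers no occlusion, one exists for $G(R)>2W$ and none exists for $G(R)<2W$.
\item If $\Omega\rho\leq V$ and there are at most $n\geq2$ indistinguishable obstacles and no occlusion, the required range is $(1+nW)V/\Omega$ up to absolute constant factors.
\item With two independently steered sensors, however narrow, the condition $\Omega\rho>V$ disappears, and we give the exact range required.
\end{enumerate*}
None of these conditions depends on the robot's acceleration or braking power.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many ground robots perceive their surroundings through a camera or scanner that faces forward.
A standard requirement among moving obstacles is \emph{passive safety} \cite{Macek}: if a collision happens, the robot must already be at rest.
Mitsch et al.~\cite{MGVP} verify passive safety for a robot that can measure its distance to every obstacle, assuming only a bound on obstacle speed.
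They point out that this requirement may be impossible to meet when the sensors leave a gap.
For that case they verify the weaker \emph{passive orientation safety}, which blames an obstacle that strikes from outside the field of vision.

This division of blame suits road lanes, but it gives no protection to a pedestrian who steps in from the side.
It is also not obviously necessary.
A robot can turn to look, remember what it saw, and work out how far an unseen obstacle can have come since.
Whether that is enough is a question about \emph{all} controllers.
It must be asked together with liveness, because a robot that never moves is passively safe.
We demand very little liveness: the robot has to reach its goal if all obstacles eventually go away.

The answer is governed by the length $V/\Omega$, the ratio of obstacle speed to turn rate.
Within this distance, an obstacle can circle the robot as fast as the robot turns, and can stay in the blind spot forever.
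Farther out, a turning robot gains on the obstacle, which can therefore cross only a ring of limited width unseen.

If the robot's body keeps obstacles beyond $V/\Omega$, the sensor has to cover one such ring.
Otherwise the robot can never look for a hidden obstacle directly, and has to make sure that every obstacle that came close has left again.
With a sensor that recognizes individual obstacles, this takes two rings, because an obstacle last seen in the inner ring might have gone either way.
Without recognition, a row of obstacles can move up by one place while the blind spot passes over it.
This delivers an obstacle to the robot's back without any visible change, and no finite range protects against all crowds.

In summary, our contributions for the open plane and noise-free sensors are
\begin{enumerate*}[label=\emph{(\roman*)}]
\item a necessary and sufficient condition for passive safety with liveness when obstacles are indistinguishable (Theorem~\ref{thm:anon}),
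\item the exact threshold, with the case of equality left open, for occlusion-free sensors that identify obstacles (Theorem~\ref{thm:ident}),
\item bounds that match up to constants for occlusion-free sensors and crowds of bounded size (Theorem~\ref{thm:crowd}), and
\item thresholds for symmetric blind spots whose width varies with distance and for two independently steered sensors (Theorems~\ref{thm:footprint} and~\ref{thm:two}).
\end{enumerate*}
The negative results hold for every controller.
The positive results reuse the safety margin of \cite{MGVP} with a sufficiently short cycle time.
All proofs are given in the text; they have not been mechanized.

\section{Related Work}
\label{sec:related}

Mitsch et al.~\cite{MGVP} is the closest earlier work.
Their safety theorems give sufficient conditions, and their liveness theorems concern a straight lane and an intersection.
We keep their speed-bounded obstacles and their braking margin, drop the assumption that unseen obstacles stay out of the way, and characterize when safety and liveness are compatible.

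Bouraine et al.~\cite{Bouraine} obtain passive safety under limited visibility by treating the boundary of the visible region as a source of obstacles.
When a blind spot reaches the robot's body, that boundary touches the robot, so the current view alone never permits motion.

Zhang and Fisac \cite{ZhangFisac} plan against the set of states that hidden agents may occupy, and Kim et al.~\cite{Kim} certify backup maneuvers against the predicted occupancy of hidden obstacles.
These methods use such sets to keep a given robot safe.
We determine for which robots the set can be pushed away from the body at all.

Searchlight scheduling \cite{Searchlight} and pursuit-evasion with a limited field of view \cite{Gerkey} ask how to find arbitrarily fast intruders in a bounded region.
Bounded intruder speed is studied by Tovar and LaValle \cite{Tovar} and, for sweeping a disc, by Francos and Bruckstein \cite{Francos}.
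In those problems one detection ends the matter, whereas our obstacles remain dangerous after they have been seen.
Closing a gap between two beams, as in Theorem~\ref{thm:two}, is a familiar searchlight maneuver.
Yu and LaValle \cite{YuLaValle} infer how many targets, distinguishable or not, are hidden in each shadow region.
Theorem~\ref{thm:crowd} answers a counting question of this kind in which there is a single shadow and only the speed bound separates its parts.

Several of our tools are classical.
The critical circle of radius $V/\Omega$, the tangent path, and the function $G$ come from the \emph{lady in the lake} game \cite{BasarOlsder}; see \cite{Abel} for other shapes of lake.
Lemma~\ref{lem:track} is McShane's extension formula \cite{McShane}.
Proving impossibility from two runs with the same observations is standard in distributed computing \cite{AttiyaEllen}.

\section{Robot, Obstacle, and Sensor Model}
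\label{sec:model}

Table~\ref{tab:parameters} lists the parameters.

\begin{table}[H]
\small\centering
\caption{Parameters of robot, obstacles, and sensor}
\label{tab:parameters}
\begin{tabular}{ll}
\toprule
$\rho\geq0$ & Radius of the robot; $\rho=0$ is the point robot of \cite{MGVP}\\
$A>0$, $b>0$ & Maximum acceleration and braking\\
$\Omega>0$ & Maximum turn rate\\
$V>0$ & Maximum obstacle speed\\
$R>\rho$ & Sensor range\\
$0<W<2\pi$ & Angle of the blind spot; the field of vision has angle $\gamma=2\pi-W$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Robot State and Motion}

The robot has position $p$, speed $s\geq0$, and heading $\theta$.
It starts at rest at the origin and follows
\[
p'=s\,(\cos\theta,\sin\theta),\qquad s'=a,\qquad \theta'=\omega,\qquad -b\leq a\leq A,\quad \abs{\omega}\leq\Omega,
\]
except that braking leaves a stopped robot at rest.
Besides driving on arcs as in \cite{MGVP}, it may turn on the spot.

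A \emph{controller} has a cycle time $\varepsilon>0$ of its own choosing.
At the times $0,\varepsilon,2\varepsilon,\dots$ it selects a constant $a$ and a signal $\omega$ for the next cycle, as an arbitrary function of the robot's past states and all observations so far.

\subsection{Obstacle State and Motion}

A \emph{scenario} is a finite family of $V$-Lipschitz curves $o_j$ in the plane.
Obstacles may cooperate and may pass through each other.
A controller and a scenario determine a \emph{run}, over a finite or infinite time interval.
The run is \emph{legal} if $\norm{o_j-p}\geq\rho$ for all $j$ whenever $s=0$.
Thus obstacles may touch the stopped robot but not enter it.
For $\rho=0$ every run is legal.

\subsection{Sensor}

We describe an obstacle by the polar coordinates $(r,\varphi)$ of $o_j-p$.
Let $\psi=\theta+\pi$ be the robot's rear direction and $\beta=\varphi-\psi$ the \emph{offset} of the obstacle, taken modulo $2\pi$ in $(-\pi,\pi]$.
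Derivatives of angles refer to continuous determinations.
The obstacle is \emph{in range} if $r\leq R$.
It is \emph{unseen} if
\[
r>R\qquad\text{or}\qquad r>0\ \text{ and }\ \abs{\beta}<W/2,
\]
and \emph{seen} otherwise, so the sensor covers a closed sector.
At every instant, an \emph{anonymous} sensor reports the multiset of positions of the seen obstacles.
An \emph{identifying} sensor also reports their indices $j$.
Obstacles do not occlude each other.
The controller is also told the initial positions of all obstacles, which strengthens the negative results.

\subsection{Safety and Liveness}

Fix a goal $p_g$ and a tolerance $\Delta_g$ with $0<\Delta_g<\norm{p_g}$.

\begin{defn}
A controller is \emph{passively safe} if every legal run satisfies
\[
s>0\ \rightarrow\ \forall j\ \norm{o_j-p}>\rho
\]
at all times.
It is \emph{live} if, in every infinite legal run in which all obstacles tend to infinity, the robot at some time is at rest with $\norm{p-p_g}\leq\Delta_g$.
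\end{defn}

\section{Preliminaries: Motion Inside the Blind Spot}
\label{sec:prelim}

Define $f(x)=0$ for $0\leq x\leq1$ and
\[
f(x)=\sqrt{x^2-1}-\arccos\frac1x,\qquad\text{so that}\qquad f'(x)=\sqrt{1-x^{-2}},\qquad\text{for }x\geq1 .
\]
For a speed $U>0$ put $G_U(r)=f(\Omega r/U)$, and write $G=G_V$.
Differences of $G$ measure the angle that an obstacle loses to a turning robot while it changes its distance.
We first show that steady turning enforces this loss, and then that no way of turning on the spot enforces more.

\subsection{What Steady Turning Guarantees}

\begin{lem}[Steady turning]\label{lem:steady}
Let $\omega=\Omega$ at all times, and let an obstacle move with speed at most $U$ relative to $p$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item At almost all times with $r\geq U/\Omega$ we have $\abs{\beta'+\Omega}\leq U/r$ and $-\beta'\geq\abs{(G_U(r))'}$.
\item Let $H(r)=G_U(\min(r,R))$. If the obstacle is unseen during $(t_1,t_2)$, then $\abs{H(r(t_1))-H(r(t_2))}\leq W$.
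\end{enumerate}
\end{lem}

\begin{proof}
Choose units with $U=\Omega=1$.
Then $\beta'=\varphi'-1$ and $r'^2+(r\varphi')^2\leq1$, which gives the first inequality of (a).
The Cauchy--Schwarz inequality gives $\varphi'+f'(r)\abs{r'}\leq(r^{-2}+f'(r)^2)^{1/2}=1$, which is the second.

For (b), suppose the two values differ.
Pass to a subinterval at whose ends $H(r)$ takes these values and in whose interior it lies strictly between them.
In that interior $1<r<R$, so the offset stays in $(-W/2,W/2)$.
Now integrate (a).
\end{proof}

By (b), an obstacle that was at distance at least $D$, where $D\leq R$, and has been unseen since is now at distance at least
\begin{equation}\label{eq:kappa}
\kappa(D)=\min\{r\geq0 : G_U(r)\geq G_U(D)-W\}.
\end{equation}

\subsection{What an Obstacle Can Always Do}

Here the robot is at rest and we use units with $V=\Omega=1$, so $\psi$ is an arbitrary $1$-Lipschitz function.
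Let
\[
\varrho(\lambda)=\cos\lambda\quad(-\pi/2\leq\lambda\leq0),\qquad \varrho(\lambda)=\sqrt{1+\lambda^2}\quad(\lambda\geq0).
\]
A \emph{dash} is a positive distance profile $r(t)=\varrho(\lambda_0\pm t)$, possibly followed by a pause at a constant distance $r\leq1$.
Apart from the pause, a dash between two distances in $(0,R]$ takes time at most $R+\pi/2$.
Its \emph{allowance} is $w=\min(1,r^{-2})$.
In each of the three regimes, direct computation gives $r'^2+r^2w^2\leq1$.
Hence a dashing obstacle may follow any Lipschitz angle $\varphi$ with $\abs{\varphi'}\leq w$.

Since $f(\varrho(\lambda))=\lambda-\arctan\lambda$ for $\lambda\geq0$, the derivative of $f(\varrho(\lambda))$ is $1-w$.
Both sides vanish for $r\leq 1$.
So for all times $u,v$ of a dash,
\begin{equation}\label{eq:dash}
\abs{\psi(u)-\psi(v)}\ \leq\ \abs{u-v}\ =\ \abs{f(r(u))-f(r(v))}+\Bigl\lvert\int_v^u w\Bigr\rvert .
\end{equation}

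\begin{lem}[Tracking with slack]\label{lem:track}
Let $\psi$, $h$, and $w\geq0$ be continuous on a compact interval and satisfy $\abs{\psi(u)-\psi(v)}\leq h(u)+h(v)+\abs{\int_v^u w}$ for all $u,v$.
Then some Lipschitz function $\varphi$ has $\abs{\varphi'}\leq w$ almost everywhere and $\abs{\varphi-\psi}\leq h$ everywhere.
\end{lem}

\begin{proof}
Put $\varphi(u)=\max_v\bigl(\psi(v)-h(v)-\abs{\int_v^u w}\bigr)$.
The triangle inequality gives $\abs{\varphi(u)-\varphi(v)}\leq\abs{\int_v^u w}$.
The choice $v=u$ gives $\varphi\geq\psi-h$, and the hypothesis gives $\varphi\leq\psi+h$.
\end{proof}

This $\varphi$ depends on the future of $\psi$.
That is harmless, because safety must hold in every scenario, including one that happens to fit the robot's later turns.

\section{Safety and Liveness Verification with a Blind Spot}
\label{sec:main}

Table~\ref{tab:overview} summarizes the results of this section.
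Section~\ref{sec:drive} reduces the positive results to estimating the robot's clearance, and Section~\ref{sec:traps} reduces the negative results to constructing traps.

\begin{table}[H]
\small\centering
\caption{Existence of a passively safe and live controller}
\label{tab:overview}
\begin{tabular}{llll}
\toprule
\textbf{Regime} & \textbf{Sensor and crowd} & \textbf{Exists if} & \textbf{Does not exist if}\\
\midrule
$\Omega\rho>V$ & either sensor, any crowd & $G(R)-G(\rho)>W$ & $G(R)-G(\rho)\leq W$\\
$\Omega\rho\leq V$ & anonymous, any crowd & never & always\\
$\Omega\rho\leq V$ & identifying, any crowd & $G(R)>2W$ & $G(R)<2W$\\
$\Omega\rho\leq V$ & anonymous, at most $n\geq2$ & $\Omega R/V\geq26(1+nW)$ & $\Omega R/V\leq(1+nW)/17$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Driving on a Clearance Estimate}
\label{sec:drive}

\paragraph{Modeling}
The robot turns at the constant rate $\Omega$ and obeys a speed cap $S>0$.
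Obstacles then have relative speed at most $U=V+S$, and Lemma~\ref{lem:steady} applies.
In place of a measured distance, the robot uses a \emph{clearance estimate} $c(t)$ computed from its observations up to time $t$.
\begin{itemize}[noitemsep]
\item The estimate is \emph{sound} if all obstacles are at distance at least $c(t)$ at time $t$, provided none has been closer than $\rho$ up to then.
\item It is \emph{responsive} if there are $T\geq0$ and $c_0>\rho$ such that $c(t)\geq c_0$ whenever $t\geq T$ and no obstacle was in range during $[t-T,t]$.
\end{itemize}
Model~\ref{model:ctrl} shows the control choices.
The right-hand side of \eqref{eq:safe} is the passive safety margin of \cite{MGVP}.

\begin{model}
\caption{Control choices based on a clearance estimate $c$}
\label{model:ctrl}
\begin{align}
\ctrl &\equiv \omega:=\Omega;\ \bigl(a:=-b\ \cup\ (?(\safe\land s+A\varepsilon\leq S);\ a:=A)\bigr)\\
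\safe &\equiv c-\rho>\frac{s^2}{2b}+V\frac sb+\Bigl(\frac Ab+1\Bigr)\Bigl(\frac A2\varepsilon^2+\varepsilon(s+V)\Bigr)\label{eq:safe}
\end{align}
\end{model}

Here $\cup$ denotes a choice and $?$ a test: the robot may always brake, and may accelerate if the test passes.

\paragraph{Verification}

\begin{lem}[Driving on an estimate]\label{lem:drive}
With a sound estimate, every controller that follows Model~\ref{model:ctrl} is passively safe.
If the estimate is also responsive, one of these controllers is live for every sufficiently small $\varepsilon$.
\end{lem}

\begin{proof}
We prove safety by induction on cycles.
If a legal run has been safe up to a decision, no obstacle has been closer than $\rho$, so all estimates so far were correct.
Suppose the robot is moving at some time in the next cycle.
Consider the last decision to accelerate before that time, taken at speed $s$.
Since that decision, at most $\varepsilon+(s+A\varepsilon)/b$ time has passed, and the robot has traveled at most $s\varepsilon+A\varepsilon^2/2+(s+A\varepsilon)^2/(2b)$.
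This distance plus $V$ times that duration equals the right-hand side of \eqref{eq:safe}.
Hence all obstacles are still farther away than $\rho$.

For liveness, let a \emph{step} be one cycle of acceleration from rest, followed by braking to a stop.
It takes time $\tau=(A/b+1)\varepsilon$ and has length $\ell=A\varepsilon\tau/2$.
Choose $\varepsilon$ so small that
\[
A\varepsilon\leq S,\qquad \ell+V\tau<c_0-\rho,\qquad \Omega\tau\leq\pi/12,\qquad \ell\leq\Delta_g/2 .
\]
The controller starts a step exactly when $s=0$, $\safe$ holds, the distance $D$ to the goal exceeds $\Delta_g$, and the heading is within $\pi/4$ of the direction of the goal.
During the step the heading stays within $\pi/3$ of that direction.
The squared distance to the goal therefore becomes at most $D^2-D\ell+\ell^2\leq D^2-\ell\Delta_g/2$.
So there are finitely many steps, after which the robot rests forever.

If the obstacles tend to infinity, then eventually $c\geq c_0$ at all times.
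At $s=0$ the right-hand side of \eqref{eq:safe} is $\ell+V\tau$, so $\safe$ holds.
Each revolution contains a decision with a suitable heading.
Since no further step starts, $D\leq\Delta_g$.
\end{proof}

The proof needs only sufficiently many periods of a fixed length with no obstacle in range.
Our thresholds therefore stay the same if liveness is also demanded among obstacles that keep returning between such periods.

\subsection{Traps}
\label{sec:traps}

\paragraph{Modeling}
A trap is a scenario in which all obstacles leave, but a robot resting at the origin can never be sure that they did.

\begin{defn}
Let $X$ be a scenario whose obstacles keep distance at least $\rho$ from the origin and tend to infinity.
It is a \emph{trap} if there is $T_0$ such that for all $0<\eta<R-\rho$, all $t_*\geq T_0$, and all $\Omega$-Lipschitz $\psi$ on $[0,t_*]$ there is a \emph{twin}.
This is a scenario $X'$ on $[0,t_*]$ such that
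\begin{enumerate}[label=(\alph*),noitemsep]
\item $X'$ has the same initial positions as $X$ and keeps distance at least $\rho$ from the origin,
\item a robot resting at the origin with rear direction $\psi$ observes the same in $X$ and $X'$, and
\item some obstacle of $X'$ is within distance $\rho+\eta$ of the origin at time $t_*$.
\end{enumerate}
\end{defn}

\paragraph{Verification}

\begin{lem}[Traps stop the robot]\label{lem:trap}
Suppose there is a trap with $m$ obstacles.
Then every controller that is passively safe against $m+1$ obstacles has a legal run with $m+1$ obstacles, all tending to infinity, in which the robot never moves.
\end{lem}

\begin{proof}
Fix $0<\eta<R-\rho$ with $2\eta/V<\min(\varepsilon,V/(2A))$.
Suppose a resting robot chooses $a>0$ while an obstacle is within distance $\rho+\eta$.
Relative to $p$, that obstacle can approach radially at speed $V/2$ and then remain at distance $\rho$.
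Its speed is at most $V$ while $s\leq V/2$.
By the choice of $\eta$, it touches the moving robot before the next decision.
So a safe controller never makes this choice in a legal run.

Add to the trap, and to its twins, an obstacle that touches the robot at the origin until $T_0$ and then leaves radially.
Suppose that in the enlarged trap the controller first chooses $a>0$ at time $t_*$.
Then $t_*>T_0$ by the preceding paragraph.
Take the twin for $\eta$, $t_*$, and the rear direction of this run.
By induction on cycles, the controller makes the same decisions in the twin up to and including time $t_*$.
There it accelerates with an obstacle within $\rho+\eta$, a contradiction.
So the robot never moves, and the run is legal.
\end{proof}

The next two lemmas provide traps.
Their proofs use units with $V=\Omega=1$.

\begin{lem}[Single intruder]\label{lem:intruder}
Suppose that $G(R)<W$, or that $\Omega\rho>V$ and $G(R)-G(\rho)\leq W$.
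Then there is a trap with one obstacle, for either kind of sensor.
\end{lem}

\begin{proof}
In $X$ the obstacle starts at distance $R+1$ and leaves radially.
In both cases of the hypothesis, $D=f(R)-f(\rho+\eta)$ is less than $W$.
Consider the dash from $R$ to $\rho+\eta$ that ends at time $t_*$.
By \eqref{eq:dash}, Lemma~\ref{lem:track} applies with $h=D/2$, and gives an angle $\varphi$ that keeps the dash unseen.
In the twin, the obstacle walks along the circle of radius $R+1$ to the starting angle of the dash, waits, steps in radially, and dashes.
The time $T_0=\pi(R+1)+1+R+\pi/2$ suffices.
Nothing is seen in either scenario.
\end{proof}

\begin{lem}[Shifting row]\label{lem:row}
If $\Omega\rho\leq V$, there is a trap for the anonymous sensor with $2\lceil 7\Omega R/(VW)\rceil$ obstacles.
\end{lem}

\begin{proof}
Put $\delta=W/7$, $K=\lceil R/\delta\rceil$, and $r_i=1+i\delta$.
Then $r_K>R$.
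Put $\nu=1/(2r_K)$ and $T_0=2\pi/\nu+2\delta+\pi/2$.
The scenario $X$ has two radial rows, each with obstacles at the distances $r_1,\dots,r_K$.
The rows have polar angles $\nu t$ and $-\nu t$, so all speeds are at most $1/2$.
After $T_0$ all obstacles leave radially.

Let $\psi$ be given.
During $[0,2\pi/\nu]$ the difference of $\psi(t)+\nu t$ and $\psi(t)-\nu t$ grows by $4\pi$.
One of them therefore changes by at least $2\pi$, and is a multiple of $2\pi$ at some time $t_1\leq 2\pi/\nu$.
At that time one row has offset $0$.
During $[t_1,t_1+2\delta]$ its offset is at most $2\delta(1+\nu)\leq3\delta<W/2$ in absolute value, so the row is unseen.

In the twin, each obstacle of this row also moves inward at speed $1/2$ during this interval, from $r_i$ to $r_{i-1}$.
For $i\geq2$ it then follows the path that obstacle $i-1$ of the row has in $X$.
The outermost place stays empty, but that place is never in range.
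The innermost obstacle arrives at distance $r_0=1$.
It then keeps its offset constant while it dashes to distance $\min(1,\rho+\eta)\geq\rho$ and pauses there.
This is possible because the allowance is $1$ for $r\leq1$.
It arrives by $T_0$ and is never seen again, so the reported multisets agree at all times.
\end{proof}

\begin{remark}
Lemma~\ref{lem:trap} starts with an obstacle next to the robot.
For $\rho>0$ and a distant goal, the obstacles may instead start far away.
Place them at the vertices of a large regular polygon with sides shorter than $2\rho$ that encloses the robot and excludes the goal region, and shrink it.
The robot cannot reach a side without touching a vertex.
At the first contact a safe robot is at rest.
The touching obstacle holds it there while the others take up the positions of the trap or leave.
\end{remark}

\subsection{Anonymous Obstacles}

\paragraph{Identification of Safe Controls}
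If $\Omega\rho>V$, a turning robot gains on every obstacle, even one that brushes along its body.
No obstacle can stay both in range and unseen for long.
The robot therefore needs to remember only the closest sighting in a recent time window.

\paragraph{Verification}

\begin{thm}[Anonymous sensor]\label{thm:anon}
With an anonymous sensor, a passively safe and live controller exists if and only if
\[
\Omega\rho>V\qquad\text{and}\qquad G(R)-G(\rho)>W .
\]
\end{thm}

\begin{proof}
If the first condition fails, Lemma~\ref{lem:row} gives a trap.
If the first holds and the second fails, Lemma~\ref{lem:intruder} gives one.
Lemma~\ref{lem:trap} then shows necessity.

For sufficiency, choose $U=V+S>V$ with $\Omega\rho>U$ and $G_U(R)-G_U(\rho)>W$.
Put $T=W/(\Omega-U/\rho)$.
For $t<T$ let $c(t)=0$.
For $t\geq T$ let $\hat R$ be the least distance at which anything was seen during $[t-T,t]$, or $R$ if nothing was seen, and let $c(t)=\kappa(\hat R)$.

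Suppose no obstacle has been closer than $\rho$.
By Lemma~\ref{lem:steady}(a), the offset of each obstacle decreased by at least $W$ during $[t-T,t]$.
So the obstacle was seen, or was at distance at least $R$, at some time in this window.
At the last such time its distance was at least $\hat R$, and it has been unseen since.
By \eqref{eq:kappa} the estimate is sound.
It is responsive with $c_0=\kappa(R)>\rho$.
Lemma~\ref{lem:drive} completes the proof.
\end{proof}

This controller ignores the initial positions.
It also tolerates obstacles that occlude each other, because the closest obstacle in the sector is never occluded.

\subsection{Identified Obstacles}

\paragraph{Identification of Safe Controls}
If $\Omega\rho\leq V$, sightings never expire, so the robot remembers where it last saw each obstacle.
A departing obstacle may vanish as early as at distance $\kappa(R)$.
For all the robot knows, it then turned back and came as close as $\kappa(\kappa(R))$.
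This distance must still exceed $V/\Omega$, which doubles the angle in the threshold.

\paragraph{Verification}

\begin{thm}[Identifying sensor]\label{thm:ident}
Let the sensor be identifying.
For $\Omega\rho>V$, a passively safe and live controller exists if and only if $G(R)-G(\rho)>W$.
For $\Omega\rho\leq V$, one exists if $G(R)>2W$, and none exists if $G(R)<2W$.
\end{thm}

\begin{proof}
The case $\Omega\rho>V$ follows from Theorem~\ref{thm:anon} and Lemmas~\ref{lem:trap} and~\ref{lem:intruder}.
Let $\Omega\rho\leq V$.

\emph{Existence.}
Choose $U>V$ with $G_U(R)>2W$.
Count the initial positions as sightings.
Let $\hat R$ be the minimum of $R$ and of the distances at the latest sighting of each obstacle, and let $c=\kappa(\hat R)$.
This estimate is sound by \eqref{eq:kappa}.
If no obstacle is in range, then each one has moved out of range unseen since its latest sighting.
Lemma~\ref{lem:steady}(b) gives $G_U(\hat R)\geq G_U(R)-W$, and hence $G_U(c)\geq G_U(R)-2W>0$.
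The estimate is thus responsive with $T=0$ and some $c_0>U/\Omega>\rho$.
Apply Lemma~\ref{lem:drive}.

\emph{Nonexistence.}
Use units with $V=\Omega=1$, so that $\rho\leq1$ and $f(R)<2W$.
By Lemma~\ref{lem:trap} it suffices to find a trap.
For $R\leq1$, Lemma~\ref{lem:intruder} provides one.
Otherwise put $D=f(R)/2<W$ and $\mu=(W-D)/4$, and choose $r_0\in(1,R)$ with $f(r_0)=D$.

Consider the outward dash from $r_0$ to $R$, on a time interval $[0,t_1]$ and with allowance $w$.
The Lipschitz functions $\varphi$ on $[0,t_1]$ with $\varphi(0)\in[0,2\pi]$ and $\abs{\varphi'}\leq w$ form a compact set in the supremum norm, by the Arzel\`a--Ascoli theorem.
Choose a finite subset $N$ that comes within $\mu$ of each of them.
The scenario $X$ has one obstacle for each member of $N$.
It dashes outward with this angle and then leaves radially.
Put $T_0=R+\pi/2$.

Let $\eta$, $t_*$, and $\psi$ be given.
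Consider also the inward dash on $[0,t_*]$ that starts at $r_0$ and pauses at $\min(1,\rho+\eta)$.
We need angles for both dashes that stay in the blind spot and have a \emph{common} starting value.
Join the dashes into the interval $[-t_*,t_1]$, where $u\geq0$ stands for time $u$ of the outward dash and $u\leq0$ for time $-u$ of the inward dash.
The allowances join to a continuous function $w$.
We claim that for all $u,v$ in this interval,
\[
\bigl\lvert\psi(\abs u)-\psi(\abs v)\bigr\rvert\leq D+\Bigl\lvert\int_v^u w\Bigr\rvert .
\]
If $u$ and $v$ have the same sign, this follows from \eqref{eq:dash}, because $f(r)$ varies by $D$ along each dash.
If they have opposite signs and $\abs u\geq\abs v$, the left side is at most $\abs u$.
By \eqref{eq:dash}, $\abs u\leq D+\abs{\int_0^u w}\leq D+\abs{\int_v^u w}$, which proves the claim.

Lemma~\ref{lem:track} now gives $\varphi$ on $[-t_*,t_1]$ with $\abs{\varphi'}\leq w$ and $\abs{\varphi(u)-\psi(\abs u)}\leq D/2$.
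Adding a multiple of $2\pi$ to both $\varphi$ and $\psi$, we may assume $\varphi(0)\in[0,2\pi]$.
Choose $\tilde\varphi\in N$ within $\mu$ of $\varphi$ on $[0,t_1]$.
Since $D/2+\mu<W/2$, the obstacle of $X$ with angle $\tilde\varphi$ is never seen.
In the twin, this obstacle takes the inward dash with angle $\varphi(-t)+\tilde\varphi(0)-\varphi(0)$, and all others move as in $X$.
It has the same initial position, is never seen either, and is within distance $\rho+\eta$ at time $t_*$.
\end{proof}

\subsection{Crowds of Bounded Size}

\paragraph{Identification of Safe Controls}
The rows of Lemma~\ref{lem:row} have to span the sensor range.
Against a crowd that is too small for this, the robot can hope to count arrivals and departures even without knowing who is who.
The difficulty is that the crowd has unlimited time and can use each member repeatedly.
We show that this helps it by at most a constant factor.

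\paragraph{Verification}

\begin{thm}[Range is linear in the crowd size]\label{thm:crowd}
Let the sensor be anonymous, $\Omega\rho\leq V$, and $n\geq2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\Omega R/V\leq(1+nW)/17$, no controller is passively safe and live in all scenarios with at most $n$ obstacles.
\item If $\Omega R/V\geq26(1+nW)$, some controller is passively safe in all scenarios and live in all scenarios with at most $n$ obstacles.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Use units with $V=\Omega=1$, and suppose that such a controller exists.
Since $f(x)<x-1$ for $x>1$, Lemmas~\ref{lem:trap} and~\ref{lem:intruder} force $R>1+W$.
Lemmas~\ref{lem:trap} and~\ref{lem:row} force $n<2\lceil7R/W\rceil+1<14R/W+3$.
Hence $1+nW\leq3(1+W)+(n-3)W<17R$.

(b) Choose $U>V$ with $\Omega R/U>26nW+12$.
Use units with $U=\Omega=1$ and positions relative to $p$.
Put $q=12nW+6$, so that $q>\rho$ and $2q+2W<R$.

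Let $c(t)$ be the infimum of the distance to the nearest obstacle at time $t$, over all scenarios that agree with the initial positions and with the observations so far.
This estimate is sound.
By the proof of Lemma~\ref{lem:drive}, it suffices to show that it is responsive in scenarios with at most $n$ obstacles.
So let $X$ be such a scenario with no obstacle in range at time $t_*$.
Let $X'$ have the same initial positions and the same observations on $[0,t_*]$.
We show that no obstacle of $X'$ has $r\leq q$ at time $t_*$.

\emph{Arcs and anchors.}
A \emph{passage} is a maximal subinterval of $[0,t_*]$ during which some fixed obstacle of $X$ or $X'$ is unseen.
For each passage that meets the ring $q\leq r\leq2q$, call the closure of its trajectory in space-time an \emph{arc}.
The first point of an arc is its \emph{anchor}.

For $r\geq2$, Lemma~\ref{lem:steady}(a) gives $1/2\leq-\beta'\leq3/2$.
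An obstacle therefore cannot stay unseen in $2\leq r\leq R$ for longer than $2W$.
Its speed is at most $1$, so every arc lasts at most $2W$ and lies in
\[
6\leq q-2W\leq r\leq2q+2W<R .
\]
An anchor with $t>0$ is a seen position at which an obstacle enters the blind spot, so it has offset $W/2$.
The observations and the initial positions agree, so every anchor lies on a trajectory of $X$.

After an obstacle has offset $W/2$ at a distance $r\geq6$, it stays at $r\geq2$ for time $4$.
Meanwhile its offset decreases strictly, and by at most $6<2\pi$.
So two such events of one obstacle are more than $4$ time units apart.
In particular, there are finitely many arcs.

\emph{No chain of arcs crosses the ring.}
On the arcs define $\Phi=\psi(0)+t+\beta$ with $\beta\in[-W/2,W/2]$.
Since $W<2\pi$, this is a well-defined function of the point in space-time.
Along an arc it is a continuous determination of the polar angle, so it changes by at most $2W/(q-2W)$.
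The anchors of two intersecting arcs thus differ by at most $4W$ in $r$ and by at most $4W/(q-2W)$ in $\Phi$.

Suppose a sequence of arcs, each intersecting the next, leads from $r\leq q$ to $r\geq2q$.
Their anchors form a walk from $r\leq q+2W$ to $r\geq2q-2W$.
Erase its loops.
The remaining path has distinct anchors and at least $(q-4W)/(4W)\geq2n$ edges.
The values of $\Phi$ at its first $2n+1$ anchors lie in an interval of length $8nW/(q-2W)\leq1$.
At most $n$ of these anchors have $t=0$.
The others have $\Phi=\psi(0)+t+W/2$, so their times differ by at most $1$.
Each obstacle of $X$ passes through at most one of them, so there are at most $n$ of these as well.
This is a contradiction.

\emph{Counting.}
Let $K_1$ be the union of the space-time region $r\leq q$ and all arcs joined to it by a chain of arcs.
Let $K_0$ be the union of the region $r\geq2q$ and the remaining arcs.
These sets are closed and disjoint.
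Choose a continuous function $\chi$ from space-time to $[0,1]$ that is $1$ on $K_1$ and $0$ on $K_0$.
With $z$ ranging over the trajectories relative to $p$, put
\[
F(t)=\sum_{z\in X'}\chi(t,z(t))-\sum_{z\in X}\chi(t,z(t)).
\]
The seen obstacles cancel, and each unseen obstacle lies in $K_0\cup K_1$.
So $F$ is continuous and integer-valued, and $F(t_*)=F(0)=0$.
The second sum vanishes at $t_*$, hence so does the first.
No obstacle of $X'$ has $r\leq q$, and the estimate is responsive with $T=0$ and $c_0=q$.
\end{proof}

\section{Refined Sensor Models}
\label{sec:refined}

\subsection{Blind Spots That Vary with Distance}

\paragraph{Modeling}
A real beam may narrow with distance, and an extended obstacle is noticed before its center enters the sector.
Let $h\colon[\rho,R]\to(0,\pi)$ be continuous, and replace the condition $\abs\beta<W/2$ for being unseen by $\abs\beta<h(r)$.
Define
\[
M=\max_{\rho\leq r_2\leq r_1\leq R}\bigl(G(r_1)-G(r_2)-h(r_1)-h(r_2)\bigr).
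\]

\paragraph{Verification}

\begin{thm}[Varying blind spot]\label{thm:footprint}
With an anonymous sensor of this shape, a passively safe and live controller exists if $\Omega\rho>V$ and $M>0$.
None exists if $\Omega\rho\leq V$ or $M<0$.
\end{thm}

\begin{proof}
Let $\Omega\rho>V$ and $M>0$.
By continuity there are $V<U<\Omega\rho$ and $\rho<r_2<r_1\leq R$ with $G_U(r_1)-G_U(r_2)>h(r_1)+h(r_2)$.
Put $T=2\pi/(\Omega-U/\rho)$.
Let $c(t)=r_2$ if $t\geq T$ and nothing was seen during $[t-T,t]$, and $c(t)=0$ otherwise.
By Lemma~\ref{lem:steady}(a), in such a window every obstacle was out of range at some time.
One that is now closer than $r_2$ has crossed the ring from $r_1$ to $r_2$ unseen.
During the crossing its offset decreased by less than $h(r_1)+h(r_2)$, contradicting Lemma~\ref{lem:steady}(a).
So $c$ is sound and responsive, and Lemma~\ref{lem:drive} applies.

If $\Omega\rho\leq V$, the blind spot contains a wedge of angle $2\min h$, and the trap of Lemma~\ref{lem:row} for this wedge still works.
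If $M<0$, then by \eqref{eq:dash} Lemma~\ref{lem:track} applies to an inward dash with the slack $h(r(t))+M/2<h(r(t))$.
This keeps the intruder of Lemma~\ref{lem:intruder} unseen.
In both cases Lemma~\ref{lem:trap} applies.
\end{proof}

\subsection{Two Independently Steered Sensors}

\paragraph{Modeling}
Several sectors of range $R$ that are mounted rigidly behave like one.
The proofs of Theorems~\ref{thm:anon} and~\ref{thm:ident} apply with $W$ the widest gap and $\psi$ its center.
The situation changes when the gaps can be closed.
Consider two sectors of range $R$ and widths $\gamma_1,\gamma_2\geq0$, where $\gamma_1+\gamma_2<2\pi$.
Their absolute directions are controlled independently of each other and of the heading, at rates at most $\Omega_1,\Omega_2\geq0$, where $\Omega_1+\Omega_2>0$.
Put
\[
T_2=\frac{2\pi-\gamma_1-\gamma_2}{\Omega_1+\Omega_2}.
\]

\paragraph{Verification}

\begin{thm}[Two sensors]\label{thm:two}
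With two such sensors, anonymous or identifying, a passively safe and live controller exists if and only if $R-\rho>VT_2$.
\end{thm}

\begin{proof}
Let $R-\rho\leq VT_2$.
During the time $(R-\rho-\eta)/V<T_2$ before $t_*$, the sensors cover a set of directions of measure less than $2\pi$.
The intruder of Lemma~\ref{lem:intruder} can come in radially along an uncovered direction.
Lemma~\ref{lem:trap} applies with the two sensor directions in place of $\psi$.

Conversely, choose $U>V$ with $R-\rho>UT_2$, and rotate the sensors in opposite senses at their full rates.
Once per relative revolution they part from each other.
At that moment $t_1$ their complement is a single gap, which shrinks to nothing at time $t_1+T_2$.
An obstacle that is in range and unseen cannot leave this gap.
So if nothing is seen during $[t_1,t_1+T_2]$, every obstacle was out of range at some time in it.
Then $c(t)=R-U(t-t_1)$ is a sound estimate for $t\geq t_1+T_2$.
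Use the latest such interval, and $c=0$ if there is none.

The safety proof of Lemma~\ref{lem:drive} does not involve the heading.
Between steps the robot turns toward the goal and waits.
At the first decision after an interval without sightings, $c\geq R-U(T_2+\varepsilon)$.
For small $\varepsilon$ this exceeds $\rho+\ell+V\tau$, so the robot can take a step.
Liveness follows as in Lemma~\ref{lem:drive}.
\end{proof}

For $\Omega\rho\leq V$, a rigid anonymous sensor that covers $359^\circ$ thus fails at every range, while two independently steered rays succeed at a finite range.

\section{Interpretation of Verification Results}
\label{sec:interpretation}

\paragraph{Required range}
Table~\ref{tab:numbers} evaluates the thresholds.
As an example, take pedestrians with $V=1.5\,\mathrm{m/s}$, a robot with $\rho=0.5\,\mathrm{m}$, and a $90^\circ$ sensor.
At $\Omega=2\,\mathrm{rad/s}$ no anonymous sensor suffices, and an identifying sensor needs a range of about $8.2\,\mathrm{m}$.
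At $\Omega=6\,\mathrm{rad/s}$ an anonymous sensor needs about $1.7\,\mathrm{m}$.
Two $90^\circ$ sensors that pan at $2\,\mathrm{rad/s}$ each also need about $1.7\,\mathrm{m}$.

\begin{table}[H]
\small\centering
\caption{Threshold range in units of $V/\Omega$}
\label{tab:numbers}
\begin{tabular}{lcccc}
\toprule
\textbf{Field of vision} $\gamma$ & $90^\circ$ & $180^\circ$ & $270^\circ$ & $350^\circ$\\
\midrule
$\Omega\rho=2V$, either sensor & 6.90 & 5.30 & 3.69 & 2.20\\
$\Omega\rho\leq V$, identifying & 10.95 & 7.79 & 4.60 & 1.59\\
$\Omega\rho\leq V$, anonymous & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Driving speed}
The live controller of Lemma~\ref{lem:drive} takes short steps so that it works arbitrarily close to a threshold.
The safety part allows any speed cap for which the estimate is sound.
If the sensor sits on a pan unit that turns at absolute rate $\Omega$, the robot can also steer freely.
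The blind spot then merely shortens the range from $R$ to $\kappa(R)$.
For the robot above with $S=1.5\,\mathrm{m/s}$, $\Omega=10\,\mathrm{rad/s}$, and $R=10\,\mathrm{m}$, this leaves $\kappa(R)\approx8.6\,\mathrm{m}$.

\paragraph{Robots that cannot turn on the spot}
The traps use the bound $\Omega$ only while the robot is at rest.
A car-like robot with a fixed sensor obeys every positive bound there, so Lemma~\ref{lem:intruder} applies at every range.
The robot for which \cite{MGVP} verifies passive orientation safety does not turn while stopped either.
For such robots, any blind wedge makes a weaker safety notion or a further assumption on obstacles unavoidable.

\section{Conclusion and Future Work}
\label{sec:conclusion}

In the open plane, a blind spot need not force a ground robot to give up passive safety.
Among indistinguishable obstacles, a robot with one sector sensor can be passively safe and live exactly when it turns faster than an obstacle can circle its body and its range satisfies $G(R)-G(\rho)>W$.
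A robot that turns more slowly can compensate with enough range if it identifies obstacles or faces a bounded crowd, in both cases without occlusion, or if it has a second, independently steered sensor.
Stronger motors and brakes do not move any of the thresholds.

The boundary cases $G(R)=2W$ in Theorem~\ref{thm:ident} and $M=0$ in Theorem~\ref{thm:footprint} remain open.
So do the best constants in Theorem~\ref{thm:crowd} and the cost of computing its estimate.
Further work includes walls, sensor noise, exact thresholds for a prescribed cycle time, and mechanizing the clearance estimates in differential dynamic logic.

\end{document}
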